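\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A Short Proof of the Risk Bounds for a Monotone Estimator]{A Short Proof of the $\mathbb L^1$-Risk Bounds for Marie's Universal Monotone Estimator and for the Associated Drift Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Marie (2026) turns any estimator of a decreasing function into a smooth monotone one, bounds the $\mathbb L^1$-risk of the result, and deduces a risk bound for the drift of a diffusion observed through independent copies. We give shorter proofs of both theorems. The first follows by applying twice an elementary inequality on the area between two graphs. It then holds pathwise, with leading constant $1$, for all bandwidths and without any differentiability assumption. The second is obtained without upper bounds or gradient estimates on the density of the diffusion.
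\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
Let $X$ be the solution of
\begin{equation}\label{main_equation}
X_t = x_0 +\int_{0}^{t}a(X_s)ds +\int_{0}^{t}\sigma(X_s)dW_s,
\quad t\geqslant 0,
\end{equation}
driven by a Brownian motion $W$ and started at $x_0\in\mathbb R$. The coefficients are those of Marie \cite{MARIE26}.

\begin{assumption}\label{assumption_coefficients}
The functions $a$ and $\sigma$ are of class $C^1$, with $a'$, $\sigma$ and $\sigma'$ bounded. In addition, $\sup a' < 0$ and $\inf|\sigma| > 0$.
\end{assumption}
\noindent
In \cite{MARIE26}, the decreasing function $a$ is estimated on a compact interval $I_0 = [\mathtt l_0,\mathtt r_0]$ by making a Nadaraya-Watson estimator monotone. The main result there is a risk bound for this procedure applied to an arbitrary estimator (Theorem 2.2), together with its consequence for the drift (Theorem 3.1). The aim of this note is to prove both more simply. Throughout, $\varepsilon > 0$ is fixed and $I_{\lambda} = [\mathtt l_0 -\lambda,\mathtt r_0 +\lambda]$.

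\medskip\noindent
{\bf Observation scheme:} The data are the solutions $X^1,\dots,X^N$ of (\ref{main_equation}) on $[0,T]$ driven by independent Brownian motions $W^1,\dots,W^N$. Fix $t_0\in [0,T)$ and set $T_0 = T - t_0$. Under Assumption \ref{assumption_coefficients}, Theorem 1.2.(i) of Menozzi et al. \cite{MPZ21} gives a constant $C\geqslant 1$ and a continuous function $\theta$ on $[0,T]$ such that, for $t\in (0,T]$, $X_t$ has a continuous density $f_t$ with $f_t(x)\geqslant C^{-1}t^{-1/2}\exp(-C|x -\theta_t|^2/t)$. Hence,
\[
f :=\frac{1}{T_0}\int_{t_0}^{T}f_s\,ds
\quad\textrm{is a probability density, and}\quad
\mu :=\inf_{I_{2\varepsilon}}f > 0.
\]
This fact is already needed to state the result of \cite{MARIE26}, which involves a threshold $\mathfrak m > 0$ smaller than the infimum of $f_s(x)$ over $[t_0,T]\times I_{2\varepsilon}$. We allow any $\mathfrak m\in (0,\mu)$, and the proofs of our theorems use nothing else about $f$.

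\medskip\noindent
{\bf Estimators:} Write $K_h = h^{-1}K(\cdot/h)$, where the kernel $K$ satisfies the following condition.

\begin{assumption}\label{assumption_kernel}
$K$ is a bounded, even probability density, and $\kappa :=\int_{\mathbb R}|u|K(u)du <\infty$.
\end{assumption}
\noindent
The kernels of \cite{MARIE26} are moreover of class $C^2$ and supported in $[-1,1]$. For a compact interval $J$, a bandwidth $h > 0$ and a Borel function $g : J\rightarrow\mathbb R$, put
\begin{equation}\label{definition_S}
S_{J,h}g(w) =\min J +\int_J\int_{-\infty}^{-w}K_h(-g(z) - y)dydz,
\quad w\in\mathbb R.
\end{equation}
Let $\widehat b$ be an estimator of a continuous and strictly decreasing function $b : I_{2\varepsilon}\rightarrow\mathbb R$. The universal estimator $\widehat b_{\ell,h}$ of \cite{MARIE26} results from two applications of (\ref{definition_S}):
\begin{equation}\label{definition_estimator}
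\widehat{\mathfrak b}_{h}^{-1} = S_{I_{2\varepsilon},h}\widehat b
\quad\textrm{and}\quad
\widehat b_{\ell,h} = S_{b(I_{\varepsilon}),\ell}\widehat{\mathfrak b}_{h}^{-1}.
\end{equation}
The drift estimator $\widehat a_{\ell,h,\eta}$ is the case $b = a$ and $\widehat b =\widehat a_{\eta}$, where $\eta > 0$ and
\[
\widehat a_{\eta}(x) =
\frac{\widehat{af}_{\eta}(x)}{\widehat f_{\eta}(x)}\mathbf 1_{\widehat f_{\eta}(x) >\mathfrak m/2}
\]
is the Nadaraya-Watson estimator of Marie and Rosier \cite{MR23}, built from
\begin{align*}
\widehat{af}_{\eta}(x) &=\frac{1}{NT_0}\sum_{i = 1}^{N}\int_{t_0}^{T}K_{\eta}(X_{s}^{i} - x)dX_{s}^{i},\\
\widehat f_{\eta}(x) &=\frac{1}{NT_0}\sum_{i = 1}^{N}\int_{t_0}^{T}K_{\eta}(X_{s}^{i} - x)ds.
\end{align*}

\medskip\noindent
The transformation (\ref{definition_S}) goes back to Dette et al. \cite{DNP06}, as does its interpretation as a smoothed distribution function of $g$. Neumeyer \cite{NEUMEYER07} studied it in uniform norm for general preliminary estimators. Without smoothing, monotone rearrangement does not increase $\mathbb L^p$-distances: see Lieb and Loss \cite{LL01}, Theorem 3.5, and, in statistics, Chernozhukov et al. \cite{CFVG09} and Anevski and Foug\`eres \cite{AF19}. These results do not concern the twice smoothed estimator (\ref{definition_estimator}), for which the only earlier proof we know is that of \cite{MARIE26}.

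That proof introduces smoothed versions of $b^{-1}$ and $b$, and bounds their uniform errors through $(b^{-1})'$ and $b'$, with bandwidths small enough to avoid the boundary. It then treats two random remainders by Taylor expansions of the kernel. We need none of these steps. Smoothing only shifts the graph of $g$ vertically by $hu$, where $u$ has density $K$, so the bandwidth can be counted as part of the error of $g$. A single inequality then handles both errors, in both stages of (\ref{definition_estimator}). It rests on the layer-cake identity (see \cite{LL01}, Theorem 1.13), which is also the classical route to the $\mathbb L^1$-contraction property of rearrangements.

For the drift, \cite{MARIE26} bounds the bias and the variance of $\widehat f_{\eta}$ and $\widehat{af}_{\eta}$ as estimators of $f$ and $af$, and then passes to the quotient. This calls for upper bounds on $f_t$ and $|f_t'|$. We center the numerator at $a(x)\widehat f_{\eta}(x)$ instead, so that neither $f$ nor $af$ has to be estimated. This centering is customary in regression (see Gy\"orfi et al. \cite{GKKW02}, Chapter 5), and Comte and Marie \cite{CM19}, Section 3.2, use it for fractional equations. We combine it with the usual integration of the variance in $x$, as in \cite{MR23}, Proposition 3.3, and with the observation that one half of the kernel is enough to clear the threshold $\mathfrak m/2$.

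\medskip\noindent
Sections \ref{section_universal} and \ref{section_drift} state the universal bound and the bound for the drift. Section \ref{section_proofs} contains the proofs.

\medskip\noindent
{\bf Notations and conventions:}
\begin{itemize}
 \item The length of an interval $J$ is $|J|$. We write $\|g\|_{1,J} =\int_J|g|$ and $\|g\|_{\infty,J} =\sup_J|g|$. The norms $\|\cdot\|_2$ and $\|\cdot\|_{\infty}$ are taken over $\mathbb R$.
 \item Estimators, and stochastic integrals depending on $x$, are taken jointly measurable in $(x,\omega)$. Assumption \ref{assumption_kernel} is always in force.
\end{itemize}

\section{A pathwise $\mathbb L^1$-bound on the universal monotone estimator}\label{section_universal}
In \cite{MARIE26}, $b$ is of class $C^1$ with $b'\leqslant -\mathfrak m_b < 0$, and $\ell,h <\min\{1,\mathfrak m_b\}\varepsilon$. The following weaker condition is sufficient.

\begin{assumption}\label{assumption_b}
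The function $b : I_{2\varepsilon}\rightarrow\mathbb R$ is continuous and strictly decreasing.
\end{assumption}
\noindent
Let $\mathcal R(\widehat b) =\mathbb E(\|\widehat b - b\|_{1,I_{2\varepsilon}})$ be the risk of the preliminary estimator.

\begin{theorem}\label{theorem_universal}
Under Assumption \ref{assumption_b}, for every realization of $\widehat b$ and all $\ell,h > 0$,
\begin{equation}\label{pathwise_bound}
\|\widehat b_{\ell,h} - b\|_{1,I_{\varepsilon}}
\leqslant
\kappa|b(I_{\varepsilon})|\ell +\kappa|I_{2\varepsilon}|h +\|\widehat b - b\|_{1,I_{2\varepsilon}}.
\end{equation}
In particular,
\begin{equation}\label{risk_bound}
\int_{I_0}\mathbb E(|\widehat b_{\ell,h}(x) - b(x)|)dx
\leqslant
\kappa|b(I_{\varepsilon})|\ell +\kappa|I_{2\varepsilon}|h +\mathcal R(\widehat b).
\end{equation}
\end{theorem}

\begin{remark}
Inequality (\ref{risk_bound}) contains Theorem 2.2 of \cite{MARIE26}. Two further points follow from (\ref{pathwise_bound}).
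\begin{enumerate}
 \item It holds for all $(\ell,h)$ simultaneously, hence also for bandwidths chosen from the data.
 \item The factor $1$ in front of the error of $\widehat b$ cannot be lowered. Take a deterministic, continuous and strictly decreasing $\widehat b\neq b$ which agrees with $b$ outside $I_0$. Since $\widehat b(I_{\varepsilon}) = b(I_{\varepsilon})$, Inequality (\ref{pathwise_bound}) also applies with $\widehat b$ as the target. Thus $\widehat b_{\ell,h}\rightarrow\widehat b$ in $\mathbb L^1(I_{\varepsilon})$ as $\ell,h\rightarrow 0$, and both sides of (\ref{risk_bound}) tend to $\mathcal R(\widehat b) > 0$.
\end{enumerate}
\end{remark}

\section{Application to the drift in Model (\ref{main_equation})}\label{section_drift}
With the Nadaraya-Watson estimator as the preliminary estimator, the bound takes the following form.

\begin{theorem}\label{theorem_drift}
Under Assumption \ref{assumption_coefficients}, for $\mathfrak m\in (0,\mu)$, $N\geqslant 1$ and all $\ell,h,\eta > 0$,
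\[
\int_{I_0}\mathbb E(|\widehat a_{\ell,h,\eta}(x) - a(x)|)dx
\leqslant
\kappa|a(I_{\varepsilon})|\ell +\kappa|I_{2\varepsilon}|h +
\mathfrak c_1\eta +\frac{\mathfrak c_2}{\sqrt{N\eta}},
\]
where
\begin{align*}
\mathfrak c_1 &= 2\kappa\left(\frac{\|a'\|_{\infty}}{\mathfrak m} +
\frac{\mu\|a\|_{\infty,I_{2\varepsilon}}}{\mu -\mathfrak m}\right),\\
\mathfrak c_2 &= 2\|K\|_2\sqrt{|I_{2\varepsilon}|}
\left(\frac{\|\sigma\|_{\infty}}{\mathfrak m\sqrt{T_0}} +
\frac{\|a\|_{\infty,I_{2\varepsilon}}}{\mu -\mathfrak m}\right).
\end{align*}
\end{theorem}

\begin{remark}
We compare this statement with \cite{MARIE26}.
\begin{enumerate}
 \item The right-hand side is at most a constant times $\ell + h + (\eta^2 + (N\eta)^{-1})^{1/2}$. This is Theorem 3.1 of \cite{MARIE26}, and it gives the rate $N^{-1/3}$ when the three bandwidths are of that order.
 \item The value $t_0 = 0$ is now allowed. So are the Gaussian kernel and bandwidths larger than $\varepsilon$, which are used in the simulations of \cite{MARIE26}, Section 4, but are excluded by its hypotheses.
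 \item The bound on $f_t'$ used in \cite{MARIE26} comes from \cite{MPZ21}, Theorem 1.2.(iv), which is stated for H\"older continuous $\sigma'$. Our proof does not differentiate $f_t$, so this extra condition is not needed.
\end{enumerate}
\end{remark}

\section{Proofs}\label{section_proofs}

\subsection{Proof of Theorem \ref{theorem_universal}}
The next lemma says that $S_{J,h}$ turns an approximation of a decreasing function into an approximation of its inverse.

\begin{lemma}\label{lemma_inverse}
Let $J$ be a compact interval, $\varphi : J\rightarrow\mathbb R$ a continuous and strictly decreasing function, and $g : J\rightarrow\mathbb R$ a Borel function. For every $h > 0$,
\[
\|S_{J,h}g -\varphi^{-1}\|_{1,\varphi(J)}\leqslant\kappa|J|h +\|g -\varphi\|_{1,J}.
\]
\end{lemma}
\noindent
It is proved in Section \ref{section_proof_lemma_inverse}. Apply it with $(J,\varphi,g) = (b(I_{\varepsilon}),b^{-1},\widehat{\mathfrak b}_{h}^{-1})$ and bandwidth $\ell$, then with $(J,\varphi,g) = (I_{2\varepsilon},b,\widehat b)$ and bandwidth $h$. Since $b(I_{\varepsilon})\subset b(I_{2\varepsilon})$,
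\begin{align*}
\|\widehat b_{\ell,h} - b\|_{1,I_{\varepsilon}}
&\leqslant\kappa|b(I_{\varepsilon})|\ell +
\|\widehat{\mathfrak b}_{h}^{-1} - b^{-1}\|_{1,b(I_{\varepsilon})}\\
&\leqslant\kappa|b(I_{\varepsilon})|\ell +\kappa|I_{2\varepsilon}|h +
\|\widehat b - b\|_{1,I_{2\varepsilon}}.
\end{align*}
This is (\ref{pathwise_bound}). Taking expectations gives (\ref{risk_bound}), because $I_0\subset I_{\varepsilon}$.\qed

\subsubsection{Proof of Lemma \ref{lemma_inverse}}\label{section_proof_lemma_inverse}
Let $w\in\varphi(J)$. The substitution $y = -g(z) - hu$ in (\ref{definition_S}), and the equality $\{z\in J : w\leqslant\varphi(z)\} = [\min J,\varphi^{-1}(w)]$, give respectively
\begin{align*}
S_{J,h}g(w) &=\min J +\int_J\int_{\mathbb R}\mathbf 1_{w\leqslant g(z) + hu}K(u)dudz,\\
\varphi^{-1}(w) &=\min J +\int_J\int_{\mathbb R}\mathbf 1_{w\leqslant\varphi(z)}K(u)dudz.
\end{align*}
Subtract, and integrate the absolute value in $w$. As $\int_{\mathbb R}|\mathbf 1_{w\leqslant p} -\mathbf 1_{w\leqslant q}|dw = |p - q|$ for all $p,q\in\mathbb R$, Tonelli's theorem yields
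\[
\|S_{J,h}g -\varphi^{-1}\|_{1,\varphi(J)}
\leqslant\int_J\int_{\mathbb R}|g(z) + hu -\varphi(z)|K(u)dudz,
\]
which is at most $\kappa|J|h +\|g -\varphi\|_{1,J}$.\qed

\subsection{Proof of Theorem \ref{theorem_drift}}
Write $I = I_{2\varepsilon}$. By (\ref{risk_bound}), it is enough to show that $\mathcal R(\widehat a_{\eta})\leqslant\mathfrak c_1\eta +\mathfrak c_2(N\eta)^{-1/2}$. By Equation (\ref{main_equation}), for each $x$, almost surely, $\widehat{af}_{\eta}(x) - a(x)\widehat f_{\eta}(x) = B(x) + M(x)$ with
\begin{align*}
B(x) &=\frac{1}{NT_0}\sum_{i = 1}^{N}\int_{t_0}^{T}K_{\eta}(X_{s}^{i} - x)(a(X_{s}^{i}) - a(x))ds,\\
M(x) &=\frac{1}{NT_0}\sum_{i = 1}^{N}\int_{t_0}^{T}K_{\eta}(X_{s}^{i} - x)\sigma(X_{s}^{i})dW_{s}^{i}.
\end{align*}
Therefore, for $x\in I$,
\begin{equation}\label{decomposition}
|\widehat a_{\eta}(x) - a(x)|\leqslant
\frac{2}{\mathfrak m}(|B(x)| + |M(x)|) +
\|a\|_{\infty,I}\mathbf 1_{\widehat f_{\eta}(x)\leqslant\mathfrak m/2}.
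\end{equation}

\medskip\noindent
{\bf Bound on $B$.} Since $\int_{\mathbb R}K_{\eta}(y - x)|y - x|dx =\kappa\eta$ for every $y$,
\begin{equation}\label{bound_B}
\|B\|_{1,I}\leqslant\|a'\|_{\infty}\kappa\eta.
\end{equation}

\medskip\noindent
{\bf Bound on the indicator.} Every $x\in I$ is an endpoint of a subinterval of $I$ of length $|I|/2$, on which $f\geqslant\mu$. By the symmetry of $K$ and Markov's inequality,
\[
\mathbb E(\widehat f_{\eta}(x)) =\int_{\mathbb R}K_{\eta}(y - x)f(y)dy
\geqslant\mu\int_{0}^{|I|/(2\eta)}K(u)du
\geqslant\frac{\mu}{2} -\frac{\mu\kappa\eta}{|I|}.
\]
So, with $D(x) =\widehat f_{\eta}(x) -\mathbb E(\widehat f_{\eta}(x))$,
\begin{equation}\label{bound_indicator}
\frac{\mu -\mathfrak m}{2}\,\mathbf 1_{\widehat f_{\eta}(x)\leqslant\mathfrak m/2}
\leqslant |D(x)| +\frac{\mu\kappa\eta}{|I|}.
\end{equation}

\medskip\noindent
{\bf Bounds on $D$ and $M$.} Both $D(x)$ and $M(x)$ are averages of $N$ independent centered variables. Put $v(x) = N^{-1}\int_{\mathbb R}K_{\eta}(y - x)^2f(y)dy$. Jensen's inequality in the time variable gives $\mathbb E(D(x)^2)\leqslant v(x)$, and It\^o's isometry gives $\mathbb E(M(x)^2)\leqslant\|\sigma\|_{\infty}^{2}v(x)/T_0$. Since $f$ has integral $1$, we have $\int_{\mathbb R}v =\|K\|_{2}^{2}/(N\eta)$. By the Cauchy-Schwarz inequality,
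\begin{equation}\label{bound_D_M}
\mathbb E(\|D\|_{1,I})\leqslant V :=\|K\|_2\sqrt{\frac{|I|}{N\eta}}
\quad\textrm{and}\quad
\mathbb E(\|M\|_{1,I})\leqslant\frac{\|\sigma\|_{\infty}}{\sqrt{T_0}}V.
\end{equation}

\medskip\noindent
Take expectations in (\ref{decomposition}), integrate over $I$, and insert (\ref{bound_B}), (\ref{bound_indicator}) and (\ref{bound_D_M}):
\[
\mathcal R(\widehat a_{\eta})\leqslant
\frac{2}{\mathfrak m}\left(\|a'\|_{\infty}\kappa\eta +\frac{\|\sigma\|_{\infty}}{\sqrt{T_0}}V\right) +
\frac{2\|a\|_{\infty,I}}{\mu -\mathfrak m}(V +\mu\kappa\eta).
\]
The right-hand side equals $\mathfrak c_1\eta +\mathfrak c_2(N\eta)^{-1/2}$.\qed

\begin{remark}
The threshold is fixed, here as in \cite{MARIE26}, but the constants can also be kept bounded as $\mathfrak m\uparrow\mu$. By Fatou's lemma $f$ is lower semicontinuous, so $f\geqslant 3\mu/4$ on $I_{2\varepsilon +\delta}$ for some $\delta > 0$. Then $\mathbb E(\widehat f_{\eta}(x))\geqslant 3\mu/4 -\mu\kappa\eta/\delta$ on $I$, and (\ref{bound_indicator}) holds with $\mu/4$ in place of $(\mu -\mathfrak m)/2$ and $\delta$ in place of $|I|$.
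\end{remark}

\begin{thebibliography}{99}
\bibitem{AF19} D. Anevski and A.-L. Foug\`eres. Limit properties of the monotone rearrangement for density and regression function estimation. \emph{Bernoulli} 25, 549--583, 2019.
\bibitem{CFVG09} V. Chernozhukov, I. Fern\'andez-Val and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika} 96, 559--575, 2009.
\bibitem{CM19} F. Comte and N. Marie. Nonparametric estimation in fractional SDE. \emph{Statistical Inference for Stochastic Processes} 22, 359--382, 2019. Numbering as in arXiv:1806.00115.
\bibitem{DNP06} H. Dette, N. Neumeyer and K.F. Pilz. A simple nonparametric estimator of a strictly monotone regression function. \emph{Bernoulli} 12, 469--490, 2006.
\bibitem{GKKW02} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
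\bibitem{LL01} E.H. Lieb and M. Loss. \emph{Analysis}, second edition. American Mathematical Society, 2001.
\bibitem{MARIE26} N. Marie. On a universal strictly decreasing nonparametric estimator applied to the drift function of a recurrent diffusion process estimation. arXiv:2603.14037, 2026.
\bibitem{MR23} N. Marie and A. Rosier. Nadaraya-Watson estimator for i.i.d. paths of diffusion processes. \emph{Scandinavian Journal of Statistics} 50, 589--637, 2023. Numbering as in arXiv:2105.06884.
\bibitem{MPZ21} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{Journal of Differential Equations} 272, 330--369, 2021. Numbering as in arXiv:2006.07158.
\bibitem{NEUMEYER07} N. Neumeyer. A note on uniform consistency of monotone function estimators. \emph{Statistics and Probability Letters} 77, 693--703, 2007.
\end{thebibliography}
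\end{document}
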